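# Is More Regularization Always Safer in Q-Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Q-learning (RegQ) adds weight decay to Q-learning with linear function approximation, and it converges once the weight $\eta$ is large enough. We ask whether raising $\eta$ can destroy convergence. Call $\eta$ *safe* if the mean dynamics are globally asymptotically stable for every reward. With one or two features, every weight above a safe weight is safe. With three features this fails. The unsafe weights always form a compact set, and every compact set of weights is, up to an arbitrarily small enlargement, the unsafe set of a finite model. In particular, plain Q-learning can converge for every reward while RegQ, started at zero, oscillates forever. This happens although the regularized projected Bellman equation has a unique solution and every linear piece of the dynamics is stable.

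## 1 Introduction

Q-learning can diverge when it is combined with function approximation and off-policy data. Lim and Lee (2024) proposed RegQ, which subtracts $\eta\theta$ from the update, and proved convergence for all $\eta$ above an explicit threshold. This suggests a simple trade-off, in which a larger weight costs accuracy and buys stability. For policy evaluation the second half is exactly right, because regularization moves every eigenvalue to the left.

Lim and Lee also observed that the norm of their regularized projection can grow with $\eta$ before it shrinks. Their contraction condition may therefore hold for small and for large weights, yet fail in between. This raises a question about the algorithm itself:

*If RegQ converges for every reward at one weight, must it do so at every larger weight?*

This paper answers the question for every number $h$ of features. The contributions are as follows:

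1. Unique solvability, stability of the linear pieces and boundedness of the iterates always survive an increase of a safe weight (Theorem 3.1).
2. The unsafe weights form a compact set, so a small enough change of a safe weight is harmless (Theorem 4.1).
3. The answer is yes for $h\le2$, and for the non-negative orthogonal features of Lim and Lee (Theorem 4.2).
4. The answer is no for every $h\ge3$, and the unsafe weights can be placed at will (Theorem 4.3).

**Related works:**

Lim and Lee (2025) removed the non-negativity and orthogonality assumptions under a row dominance condition. Like the original conditions, it is a lower bound on $\eta$. Lee and Lim (2026) developed a switching system theory for linear Q-learning and its regularized version, and Yang et al. (2026) combined regularization with periodic target updates. To our knowledge, monotonicity of convergence in $\eta$ has not been studied.

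The closest negative result is due to Manek and Kolter (2022). They show that the error of the regularized TD fixed point can grow with $\eta$ and blow up at particular weights. Such a pole requires unregularized TD to be unstable already. In our examples, the unregularized algorithm converges for every reward.

Our question is also related to the Markus–Yamabe problem, which asks whether Hurwitz Jacobians force an equilibrium to be globally stable. This is true in the plane (Gutiérrez, 1995; independently Feßler and Glutsyuk) and false in dimension three (Cima et al., 1997). We need more than such a counterexample. Our vector field must be globally stable under *every* constant forcing, and must lose this property when $-\eta\theta$ is added.

## 2 Preliminaries and Notations

### 2.1 Regularized Q-learning

A *model* consists of finite sets $\mathcal S$ and $\mathcal A$, a transition matrix $P$, a discount factor $\gamma\in(0,1)$, a positive distribution $d$ on $\mathcal S\times\mathcal A$, and features $x(s,a)\in\mathbb R^h$. The feature matrix $X$ has full column rank. The reward $R\in\mathbb R^{|\mathcal S||\mathcal A|}$ is not part of the model.

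Let $D=\operatorname{diag}(d)$ and $V_\theta(s)=\max_a x(s,a)^\top\theta$. From i.i.d. samples $(s_k,a_k)\sim d$ and $s_k'\sim P(\cdot|s_k,a_k)$, with $x_k=x(s_k,a_k)$, RegQ computes

$$\theta_{k+1}=\theta_k+\alpha_k\Big(x_k\big[R(s_k,a_k)+\gamma V_{\theta_k}(s_k')-x_k^\top\theta_k\big]-\eta\theta_k\Big).\tag{1}$$

The step-sizes are positive and deterministic, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Plain Q-learning is the case $\eta=0$.

### 2.2 O.D.E. analysis

Put $F(\theta)=X^\top D(\gamma PV_\theta-X\theta)$ and $F_\eta(\theta)=F(\theta)-\eta\theta$. The O.D.E. of (1) is

$$\dot\theta=F_\eta(\theta)+b,\qquad b=X^\top DR.\tag{2}$$

As $R$ varies, $b$ takes every value in $\mathbb R^h$. The *mean field* $F$ is Lipschitz and positively homogeneous. Finitely many polyhedral cones with nonempty interior cover $\mathbb R^h$, and $F_\eta$ is linear on each. We call the corresponding matrices its *pieces*.

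**Definition 2.1.** A weight $\eta\ge0$ is *safe* if (2) has a globally asymptotically stable equilibrium for every reward. The set of unsafe weights is denoted by $\mathcal U$.

**Lemma 2.2** (Borkar and Meyn, 2000). *If the origin is globally asymptotically stable for (2) with $b=0$, then the iterates (1) are almost surely bounded for every reward. If $\eta$ is safe, they converge almost surely to the equilibrium of (2).*

An O.D.E. is *dissipative* if some ball eventually absorbs every bounded set. Its *attractor* $\mathcal K$ is the union of all bounded trajectories defined for all $t\in\mathbb R$.

**Lemma 2.3** (see Hale, 1988). *The attractor of a dissipative Lipschitz O.D.E. on $\mathbb R^h$ is nonempty and compact. It is a single point if and only if there is a globally asymptotically stable equilibrium.*

## 3 Regularized projected Bellman equation

The equilibria of (2) solve the regularized projected Bellman equation (RPBE), $F_\eta(\theta)+b=0$. The following result rules out the familiar ways in which a larger weight could do harm.

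**Theorem 3.1.** *Suppose $\eta_0$ is safe and $\eta\ge\eta_0$. Then:*

*(a) Every piece of $F_\eta$ is Hurwitz.*

*(b) The RPBE has exactly one solution for every reward.*

*(c) For every reward, (2) is dissipative and the iterates are almost surely bounded.*

The proof is given in Appendix A.1.

It matters that safety refers to every reward. Lemma 5.1 below gives a model with

$$F(u,w)=\big(-u+4w+6(u-3w)^+-6(u-4w)^+,\;-w\big).$$

For $b=(0,1)$ and $\eta=0$, the point $(10,1)$ is globally asymptotically stable. For $\eta=1$ there are three equilibria, with $w=1/2$ and $u\in\{1,7/4,5/2\}$. Here regularization only exposes an unstable piece that another reward would have exposed as well. Theorem 3.1 shows that this cannot happen above a safe weight.

## 4 Convergence Analysis

**Theorem 4.1.** *For every model, $\mathcal U$ is compact.*

Thus, if $\eta=0$ is safe, all sufficiently small weights are safe. No contraction condition on the projection is needed. The proof is given in Appendix A.2.

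**Theorem 4.2.** *Suppose that $h\le2$, or that $X$ is non-negative with orthogonal columns. If $\eta_0$ is safe, so is every $\eta\ge\eta_0$.*

The proof is given in Appendix A.3. The second case is a short application of the comparison systems of Lee and He (2020) and Lim and Lee (2024). Our main result shows that the bound $h\le2$ is sharp, and that neither half of the feature assumption suffices alone.

**Theorem 4.3.** *Let $h\ge3$, $\gamma\in(0,1)$ and $\varepsilon>0$, and let $B\subset[0,\infty)$ be nonempty and compact. There is a model with $h$ features and discount factor $\gamma$ such that*

$$B\subseteq\mathcal U\subseteq\{\eta:\operatorname{dist}(\eta,B)<\varepsilon\}.$$

*Moreover:*

*(a) For every $\eta\in B$, there are a reward and a constant $c$ such that RegQ started at $\theta_0=0$ has no limit with probability at least $1-c\sum_k\alpha_k^2$.*

*(b) If $\min B\ge\varepsilon$, this reward can be chosen so that plain Q-learning satisfies $X\theta_k\to Q^*$ almost surely, where $Q^*$ is the optimal Q-function.*

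*(c) The columns of $X$ can be taken orthogonal. If $h\ge4$, $X$ can instead be taken non-negative.*

The proof is given in Appendix A.7. For example, $B=[1,2]\cup[3,4]$ with small $\varepsilon$ gives a model in which convergence is lost and regained twice as $\eta$ grows.

Theorem 4.3 also limits the switching system approach. The difference of two solutions of (2) obeys a linear system whose matrix lies in the convex hull of the pieces. If the pieces are exponentially stable under arbitrary switching, they contract a common norm (Molchanov and Pyatnitskiy, 1989). Subtracting $\eta I$ preserves this, so every larger weight is safe. Hence the models in (b) are safe at $\eta=0$, but no argument based on arbitrary switching can prove it.

## 5 Construction

### 5.1 From vector fields to models

**Lemma 5.1.** *Suppose each coordinate of $F:\mathbb R^h\to\mathbb R^h$ is built from linear forms by finitely many linear combinations, maxima and minima. Then, for every $\gamma\in(0,1)$, $F$ is the mean field of a model with $\sum_{s,a}d(s,a)x(s,a)=0$.*

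The proof is given in Appendix A.4. It remains to design a vector field.

### 5.2 An oscillator that measures the weight

Let $N$ be large, and set

$$\kappa=30\pi,\qquad\delta=e^{-N/2},\qquad\lambda=\frac{\eta}{N^2},\qquad\mu=\frac1N+\lambda,\qquad\ell(\eta)=\frac{N}{N+\lambda}.$$

Let $Y_-=[-N\delta,N\delta]$, and let $Y_+$ be a maximal $N\delta$-separated subset of $\ell(B)$. For $w\ge0$, define

$$\begin{aligned}
\phi(u,w)&=\min\{Nu^+,w\},\\
g_\pm(y,w)&=\min\{w,\ \operatorname{dist}(y,wY_\pm)/\delta\},\\
\psi(u,y,w)&=\min\{(u-w)^+,g_+(y,w)\}-\min\{(-u-w)^+,g_-(y,w)\}.
\end{aligned}$$

Then $0\le\phi\le w$ and $|\psi|\le w$. Also, $\psi$ is $1$-Lipschitz in $u$ and $O(1/\delta)$-Lipschitz in $(y,w)$. With $\theta=(u,z,y)$ and $w=\delta^2|z|$, consider

$$\begin{aligned}
\dot u&=-\mu u+z+b_1,\\
\dot z&=-u-\mu z+\tfrac{\kappa}{N}\psi(u,y,w)+b_2,\\
\dot y&=-(N+\lambda)y+N\phi(u,w)+b_3.
\end{aligned}\tag{3}$$

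Let $G$ be the right-hand side for $\eta=0$ and $b=0$. Lemma 5.1 applies to $F=N^2G$. For this $F$, the O.D.E. (2) becomes (3) after rescaling time and $b$.

The idea is as follows. The pair $(u,z)$ is a weakly damped oscillator, and $w$ is a nearly constant scale, say $1$. Depending on the sign of $u$, the fast variable $y$ settles near one of the levels

$$y_-=\frac{b_3}{N+\lambda},\qquad y_+=y_-+\ell(\eta).\tag{4}$$

The reward can shift both levels, but only $\eta$ determines their distance. The term $\psi$ pushes the oscillator once per period if $y_+$ is aligned with $Y_+$, and once more if $y_-$ is aligned with $Y_-$. One push cannot overcome the damping, but two can. Both alignments are possible together only when $\eta$ is close to $B$.

**Lemma 5.2.** *For $N$ large enough, (3) has a globally asymptotically stable equilibrium for all $b\in\mathbb R^3$ and all $\eta\ge0$ with $\operatorname{dist}(\eta,B)\ge\varepsilon$.*

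**Lemma 5.3.** *Let $T=300\pi$. For $N$ large enough and every $\eta\in B$, there are $b\in\mathbb R^3$ and a compact set $\mathcal C$ such that:*

1. *The trajectory of (3) from the origin enters the interior of $\mathcal C$.*
2. *The time-$T$ flow maps $\mathcal C$ into its interior.*
3. *Along every trajectory from $\mathcal C$, $u$ takes both values $6$ and $-6$ during $[0,T]$.*

The proofs are given in Appendices A.5 and A.6.

## 6 Conclusion

More regularization is always safer for Q-learning exactly when there are at most two features. From three features on, the unsafe weights can approximate any compact set. The result is qualitative: our models have many actions and large features, and the oscillation is small relative to $\|\theta\|$. We make no claim about how often it occurs in practice. The case of exactly three non-negative features remains open.

## A Appendix

Norms are Euclidean throughout.

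### A.1 Proof of Theorem 3.1

(a) Any point $\bar\theta$ interior to one of the cones is an equilibrium at weight $\eta_0$ for $b=-F_{\eta_0}(\bar\theta)$. It is asymptotically stable, so the piece of $F_{\eta_0}$ there is Hurwitz. Subtracting $(\eta-\eta_0)I$ preserves this.

(b) We use a standard degree argument for piecewise linear maps (cf. Scholtes, 2012). By (a), all pieces of $-F_\eta$ have positive determinant. Hence $-F_\eta$ has no zero on the unit sphere for any $\eta\ge\eta_0$. Its degree on the unit ball is therefore independent of $\eta$, and letting $\eta\to\infty$ shows that it is $1$. By homogeneity, its degree at any $b$ on a large ball is also $1$.

The equation $-F_\eta(\theta)=b$ has at most one solution in each cone, so the solutions are isolated. The image of a small ball around a solution contains regular values arbitrarily close to $b$, and each preimage of a regular value counts $+1$. So every solution has index at least $1$. The indices sum to $1$, and there is exactly one solution.

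(c) Let $\Phi_t^\eta$ be the flow for $b=0$. Stability and homogeneity give a time $t_0$ with $\|\Phi^{\eta_0}_{t_0}(\theta)\|\le\|\theta\|/2$ for all $\theta$. Thus $\Phi^{\eta_0}$ decays exponentially at some rate $c_0>0$. Homogeneity also gives

$$\Phi^\eta_t=e^{-(\eta-\eta_0)t}\,\Phi^{\eta_0}_t .$$

So $\Phi^\eta$ decays exponentially for every $\eta>\eta_0-c_0$. For such $\eta$, Grönwall's inequality gives $t_1$ and $C$ with $\|\theta(t_1)\|\le\frac12\|\theta(0)\|+C\|b\|$ along (2). This proves dissipativity for all $\eta>\eta_0-c_0$. Lemma 2.2 gives boundedness of the iterates. ∎

### A.2 Proof of Theorem 4.1

If $\eta$ exceeds the Lipschitz constant of $F$, the flow of (2) is a contraction. Hence $\mathcal U$ is bounded.

Suppose unsafe weights $\eta_n$ converge to a safe weight $\eta_0$. By A.1(c), the systems at $\eta_n$ are dissipative for large $n$. By Lemma 2.3, some $b_n$ gives an attractor with more than one point. Rescaling $b_n$, we may assume that its diameter is $1$. Let $\theta_n$ be an endpoint of a diameter. In the coordinate $v=\theta-\theta_n$, the system is

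$$\dot v=F(\theta_n+v)-F(\theta_n)-\eta_nv+b_n'.$$

It has two complete trajectories in the unit ball, at distance $1$ from each other at time $0$. Integrating over one unit of time shows that $b_n'$ is bounded.

Pass to a subsequence along which $b_n'$ converges and one policy $\sigma$ is greedy for every $\theta_n$. Define the linear forms

$$\Delta_{s,a}(\theta)=(x(s,\sigma(s))-x(s,a))^\top\theta .$$

We may assume that each $\Delta_{s,a}(\theta_n)$ converges in $[0,\infty]$. Let $J$ be the set of pairs with a finite limit. Whenever $\sigma$ is greedy for $\theta$,

$$V_{\theta+v}(s)-V_\theta(s)=\max_a\{x(s,a)^\top v-\Delta_{s,a}(\theta)\}.$$

For $\|v\|\le1$, actions with $\Delta_{s,a}(\theta)>2\max\|x\|$ do not affect this maximum.

The linear map $(\Delta_{s,a})_{(s,a)\in J}$ has closed range. So there are $c_n\to0$ for which its value at $\theta_n+c_n$ equals its limit exactly. Put $\bar\theta=\theta_m+c_m$ for a large fixed $m$. Then, uniformly on the unit ball,

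$$F(\theta_n+v)-F(\theta_n)\to F(\bar\theta+v)-F(\bar\theta).$$

By the Arzelà–Ascoli theorem, (2) has two distinct bounded complete trajectories at weight $\eta_0$ for some $b$. This contradicts safety. ∎

### A.3 Proof of Theorem 4.2

Fix $\eta\ge\eta_0$ and $b$. By Theorem 3.1, (2) is dissipative and has a unique equilibrium $\theta^*_\eta$.

If $h=1$, all slopes of $F_\eta$ are negative, and the claim follows.

If $h=2$, we use Bendixson's area argument. All pieces have negative trace, so the flow strictly contracts area. There is therefore no periodic or homoclinic orbit, since either would enclose an invariant region of positive finite area. By the Poincaré–Bendixson theorem (Hartman, 2002, Ch. VII), the limit set of a bounded half-orbit is the equilibrium, is a periodic orbit, or contains a homoclinic orbit. Hence both limit sets of every bounded complete trajectory equal $\{\theta_\eta^*\}$. Such a trajectory is constant, because otherwise it would itself be homoclinic. Lemma 2.3 applies.

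If $X$ is non-negative with orthogonal columns, then $X^\top DX$ is diagonal. So $F_\eta$ is quasi-monotone and componentwise subadditive. Both $v=\theta-\theta_\eta^*$ and $v=\theta_\eta^*-\theta$ satisfy $\dot v\le F_\eta(v)$. The vector comparison principle bounds each from above by a trajectory of $\Phi^\eta$, which decays exponentially by A.1(c). ∎

### A.4 Proof of Lemma 5.1

Differences of two maxima of linear forms are closed under linear combinations. They are also closed under maxima, since

$$\max\{f-g,\,f'-g'\}=\max\{f+g',\,f'+g\}-(g+g').$$

Hence $F(\theta)=\sum_{j=1}^{2h}v_j\max_a l_{j,a}^\top\theta$, where the $v_j$ are the signed coordinate vectors. Repeating forms if necessary, let $a$ range over one common action set.

We use deterministic transitions and, for now, unnormalized positive masses. When a state is given a single feature, all its actions are identical and share its mass. Create the following states:

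- An absorbing state $\bot$ with feature $0$ and mass $1$.
- For each $j$, a state $t_j$ leading to $\bot$, whose actions have features $l_{j,a}$ and mass $1$ each.
- For each $j$, a state with feature $v_j$ and mass $1/\gamma$, leading to $t_j$.

The resulting mean field is $F(\theta)$ plus one term $-m\,xx^\top\theta$ for each pair with feature $x$ and mass $m$.

We cancel each such term with a copy of the two-state example of Tsitsiklis and Van Roy (1996). Add a state with feature $x$ and mass $m$. Let it lead to a state with feature $3x/\gamma$ and mass $m\gamma^2/9$, which leads to $\bot$. Together they contribute $m(3-1-1)xx^\top\theta=m\,xx^\top\theta$.

Next, add one state with feature $x_0$ and mass $1$, leading to $\bot$, together with its cancelling copy. This leaves the field unchanged and adds $(2+\gamma/3)x_0$ to the weighted sum of features. Choose $x_0$ to make that sum zero.

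Finally, divide the masses by their total $Z$ and multiply the features by $\sqrt Z$. The field is again unchanged. The matrix $X$ has full column rank because the $v_j$ span $\mathbb R^h$. ∎

### A.5 Proof of Lemma 5.2

The symbols $O(\cdot)$ and $o(1)$ refer to $N\to\infty$ and are uniform in $b$ and $\eta$.

Since $|\psi|\le\delta^2|z|$,

$$\tfrac{d}{dt}\|(u,z)\|\le-\tfrac{1-\kappa\delta^2}{N}\|(u,z)\|+\|b\|.$$

Also, $y$ is a stable linear filter of $\phi\in[0,w]$. So (3) is dissipative, and it suffices to show that $\mathcal K$ is a point. Write $\operatorname{osc}$ for maximum minus minimum over $\mathcal K$.

If $w=0$ on $\mathcal K$, the dynamics there are linear and stable, and we are done. Otherwise rescale $\theta$ and $b$ so that $\max_{\mathcal K}w=1$. Then $|\psi|\le1$ on $\mathcal K$. So $(u,z)$ stays within $\kappa/(N\mu)\le\kappa$ of the equilibrium of the first two equations with $\psi$ deleted. Consequently, on $\mathcal K$,

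$$w=1-O(\delta^2),\qquad y_-\le y\le y_+ .$$

**Step 1: an energy inequality.** Let $\psi_0(u)$ be any $1$-Lipschitz function, and put $\xi=\psi(u,y,w)-\psi_0(u)$. With $\psi$ replaced by $\psi_0$, the first two equations have a unique equilibrium $(u_*,z_*)$, because $\kappa/N<1$. Set $q=u-u_*$ and $p=z-z_*$, and define

$$U(q)=\int_0^q\Big(v-\tfrac\kappa N\big[\psi_0(u_*+v)-\psi_0(u_*)\big]\Big)dv,\qquad r^2=p^2+2U(q).$$

Then $\dot q=-\mu q+p$ and $\dot p=-U'(q)-\mu p+\frac\kappa N\xi$, so

$$r\dot r=-\mu\big(p^2+qU'(q)\big)+\tfrac\kappa Np\,\xi .$$

Both $2U(q)$ and $qU'(q)$ equal $(1+O(1/N))q^2$. Therefore, wherever $r>0$,

$$N\dot r\le-(1-O(1/N))\,r+\kappa|\xi|.\tag{5}$$

Evaluating this at a maximizer of $r$ on $\mathcal K$ gives

$$\max_{\mathcal K}r\le2\kappa\max_{\mathcal K}|\xi|.\tag{6}$$

Steps 2 and 3 show that $\operatorname{osc}u\le0.6$. If $N\mu\ge4\kappa$, this already follows from the bound $\kappa/(N\mu)$ above. So in these two steps assume $N\mu<4\kappa$, which implies $|\dot u|\le2\kappa$ on $\mathcal K$.

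**Step 2: at most one side pushes.** Abbreviate $g_\pm(y)=g_\pm(y,1)$, and choose

$$\psi_0(u)=\min\{(u-1)^+,g_+(y_+)\}-\min\{(-u-1)^+,g_-(y_-)\}.$$

Then $\xi=\xi_+-\xi_-+O(\delta)$, where

$$\xi_\pm=\min\{(\pm u-1)^+,g_\pm(y)\}-\min\{(\pm u-1)^+,g_\pm(y_\pm)\}.$$

We have $|\xi_\pm|\le1$, and $\xi_\pm=0$ unless $\pm u>1$. The third equation of (3) gives

$$\pm u>1/N\text{ on }[t-\tau,t]\quad\Longrightarrow\quad|y(t)-y_\pm|\le e^{-N\tau}+O(\delta^2).\tag{7}$$

If $\pm u(t)>1$, the speed bound lets us apply (7) with $\tau=1/(4\kappa)$. Since $g_\pm=1$ at distance at least $\delta$ from $Y_\pm$, the function $\xi_\pm$ vanishes on $\mathcal K$ unless

$$\operatorname{dist}(y_\pm,Y_\pm)=O(e^{-N/(4\kappa)}).$$

If neither $\xi_+$ nor $\xi_-$ vanished on $\mathcal K$, then (4) would make $\operatorname{dist}(\ell(\eta),\ell(B))$ exponentially small. But $\ell$ is decreasing, with $|\ell'|\ge1/(2N^3)$ on $[0,\max B+\varepsilon]$. So this distance is at least $\varepsilon/(2N^3)$. Hence one of the two vanishes. We treat the case $\xi_-=0$; the other is the same with $-u$ in place of $u$.

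**Step 3: one side is not enough.** Let $\rho=\max_{\mathcal K}r$, which is $O(1)$ by (6). Suppose $\rho\ge1/4$, and take a trajectory in $\mathcal K$ with $r(2\pi)=\rho$. Since $\dot q=p+O(1/N)$ and $\dot p=-q+O(1/N)$, on $[-1,2\pi]$ we have

$$r=\rho+O(1/N),\qquad u=\bar u+O(1/N),\qquad\bar u(t)=u_*+\rho\sin(t-t_0).$$

Put $\tau=\frac12+N^{-1/2}$, so that $e^{-N\tau}/\delta\to0$. By (7), $\xi_+(t)=o(1)$ except at times $t$ satisfying both of the following, for a constant $C$:

- $\bar u(t)\ge1-C/N$.
- $\bar u\le C/N$ somewhere in $[t-\tau,t]$.

The sinusoid $\bar u$ leaves $(-\infty,C/N]$ at most once per period. It then needs time at least $(1-2C/N)/\rho$ to reach $1-C/N$. The exceptional times in $[0,2\pi]$ therefore have measure at most $(\frac12-\frac1\rho)^++o(1)$. Integrating (5),

$$0\le N\big(r(2\pi)-r(0)\big)\le-2\pi\rho+30\pi\Big(\frac12-\frac1\rho\Big)^++o(1).$$

For $\frac14\le\rho\le2$, the main term is at most $-\pi/2$. For $\rho\ge2$, it is

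$$\pi(15-2\rho-30/\rho)\le\pi(15-2\sqrt{60})<-0.49\pi .$$

This is a contradiction. Thus $\rho<1/4$, and $\operatorname{osc}u\le0.6$.

**Step 4: small oscillations vanish.** Suppose first that $[\min_{\mathcal K}u,\max_{\mathcal K}u]$ meets $[0,1/N]$. Then $|u|<w$, so $\psi=0$ on $\mathcal K$. Hence $(u,z)$ is constant on $\mathcal K$, and so are $w$ and $y$.

Otherwise $\phi=w$ throughout $\mathcal K$, or $\phi=0$ throughout $\mathcal K$. The third equation of (3) then gives

$$\operatorname{osc}y\le\operatorname{osc}w\le\delta^2\operatorname{osc}z .$$

Apply Step 1 with $\psi_0(u)=\psi(u,\bar y,\bar w)$, where $\bar y$ and $\bar w$ are the values at one point of $\mathcal K$. Now $|\xi|\le O(\delta)\operatorname{osc}z$, and (6) yields

$$\operatorname{osc}z\le2\max_{\mathcal K}r\le O(\delta)\operatorname{osc}z .$$

So $\operatorname{osc}z=0$, and then $r=0$ and $\operatorname{osc}y=0$. In both cases $\mathcal K$ is a point. ∎

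### A.6 Proof of Lemma 5.3

The argument is first-order averaging. All estimates are uniform in $\eta\in B$.

By maximality of $Y_+$, some point of $Y_+$ lies within $N\delta$ of $\ell(\eta)$. Choose $b_3$ so that $y_+$ is this point. Then $y_-\in Y_-$. Choose $b_1=-\delta^{-2}$ and $b_2=\mu\delta^{-2}$. With $p=z-\delta^{-2}$ and $r=\sqrt{u^2+p^2}$, we have $w=|1+\delta^2p|$ and

$$\dot u=-\mu u+p,\qquad\dot p=-u-\mu p+\tfrac\kappa N\psi,\qquad N\dot r=-\Big(1+\frac\eta N\Big)r+\kappa\,\frac pr\,\psi.\tag{8}$$

Define $\mathcal C=\{7\le r\le2\kappa,\ |y|\le3\}$.

**Entry from the origin.** At $\theta=0$ we have $r=\delta^{-2}$. While $r\ge3\kappa/2$,

$$N\dot r\le-r+\kappa(1+\delta^2r)\le-r/4 .$$

So $r$ decreases to $3\kappa/2$ in finite time. Meanwhile $0\le\phi\le w\le2$, which keeps $|y|<3$. This proves item 1.

**Motion from $\mathcal C$.** Start in $\mathcal C$ with $r(0)=\rho$. On $[0,T]$, (8) gives $w=1+O(\delta^2)$ and

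$$(u,p)=\rho\big(\sin(t-t_0),\cos(t-t_0)\big)+O(1/N).$$

This proves item 3. It also shows that $r(T)=\rho+O(1/N)$, and the third equation of (3) gives $|y(T)|<3$. If $\rho\ge2\kappa-1$, then $r(T)<\rho$ by the previous paragraph. For item 2, it remains to prove $r(T)>\rho$ when $\rho\in[7,8]$.

**The push in a positive half-period.** Consider a positive half-period of the sinusoid that begins at or after time $1$. Let $s\in[0,\pi]$ be the time since it began. For some constant $C$, we have $\phi=0$ for $s\in[-1,-C/N]$ and $\phi=w$ for $s\in[C/N,\pi-C/N]$.

The variable $v=y_+-y$ satisfies

$$\dot v=-(N+\lambda)v+N(1-\phi).$$

It equals $1+o(1)$ at $s=-C/N$, and it stays between two positive constants until $s=C/N$. Hence, on $[C/N,\pi-C/N]$,

$$g_+(y,w)=g_+\big(y_+-ae^{-(N+\lambda)s},1\big)+O(\delta),$$

where $a$ lies between two positive constants.

For $s>\frac12+N^{-1/2}$, this expression is $o(1)$, because $y_+\in Y_+$. For $s<\frac12-N^{-1/2}$, it is $1+O(\delta)$, except when $y_+-ae^{-(N+\lambda)s}$ is within $\delta$ of a point of $Y_+$ below $y_+$.

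The $j$-th such point lies at distance at least $jN\delta$ from $y_+$. The time spent within $\delta$ of it is at most

$$\frac1N\log\frac{jN+1}{jN-1}=O\Big(\frac1{jN^2}\Big).$$

There are at most $1/\delta$ points, so the total exceptional time is $O(\log(1/\delta)/N^2)=O(1/N)$. Thus $g_+(y,w)$ differs from the indicator of $\{s<\frac12\}$ by $o(1)$ in $L^1[0,\pi]$.

Since $\rho\sin\frac12>2$, it follows that

$$\int_0^\pi\frac pr\,\psi\,ds=\int_0^{1/2}\cos s\,\min\{(\rho\sin s-1)^+,1\}\,ds+o(1)=\sin\tfrac12-\frac{3}{2\rho}+o(1).$$

**The push in a negative half-period.** The same reasoning gives $y=y_-+ae^{-(N+\lambda)s}$ on $[C/N,\pi-C/N]$. The interval $Y_-$ contains $y_-$ and has length $2N\delta$. So $g_-=o(1)$ for $s>\frac12+N^{-1/2}$, and $g_-=1+O(\delta)$ for $C/N\le s<\frac12-N^{-1/2}$. Both $p$ and $\psi$ change sign, so the integral has the same value.

**The balance.** By (8), each of these half-periods increases $Nr$ by

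$$\pi\big(30\sin\tfrac12-\rho-45/\rho\big)+o(1).$$

For $\rho\in[7,8]$ the bracket exceeds $0.757$. The interval $[1,T]$ contains $298$ complete half-periods. The rest of $[0,T]$ has length $2\pi$, and there $N\dot r\ge-(8+\kappa)-o(1)$. Therefore

$$N(r(T)-\rho)\ge\pi\big(298\cdot0.75-2(8+\kappa)\big)-o(1)>0.\qquad∎$$

### A.7 Proof of Theorem 4.3

Fix $N$ as in Lemmas 5.2 and 5.3, and realize $F=N^2G$ by Lemma 5.1. If $h>3$, first append decoupled coordinates with $F_i(\theta)=-\theta_i$. For the oscillating reward, give these coordinates $b_i=0$ and replace $\mathcal C$ by $\mathcal C\times[-1,1]^{h-3}$. Lemma 5.2 shows that all weights at distance at least $\varepsilon$ from $B$ are safe. Lemma 5.3 shows that $B\subseteq\mathcal U$.

(a) We use the usual lock-in argument (cf. Borkar, 2002). Take any reward that produces the forcing of Lemma 5.3. Consider the O.D.E. segment from the origin into the interior of $\mathcal C$, and all segments of rescaled duration $T$ that start in $\mathcal C$. By compactness, their endpoints lie at distance greater than some $\beta\in(0,1)$ from the complement of $\mathcal C$.

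Write (1) as

$$\theta_{k+1}=\theta_k+\alpha_k\big(F_\eta(\theta_k)+b+m_{k+1}\big),$$

where $m_k$ is a martingale difference sequence. Stop the iteration when it leaves a ball containing the $1$-neighborhood of all these segments. Until then the noise is bounded. By Doob's inequality, the stopped sums $\sum_{k\le n}\alpha_km_{k+1}$ all have norm at most $\beta'$, except with probability $O(\sum_k\alpha_k^2)/\beta'^2$.

If $\beta'$ and $\sup_k\alpha_k$ are small enough, then on this event Grönwall's inequality keeps the interpolated iterates within $\beta$ of the O.D.E. on each successive segment. By induction, the iteration is never stopped, and it lies in $\mathcal C$ at the end of every segment. Its coordinate $u$ then exceeds $5$ and falls below $-5$ infinitely often. Enlarging $c$ makes the claimed bound trivial when $\sup_k\alpha_k$ is not small enough.

(b) Here $\eta=0$ is safe. Let $\theta^*$ solve $F(\theta^*)+b=0$, and take $R=X\theta^*-\gamma PV_{\theta^*}$. Then $X^\top DR=b$, and $X\theta^*$ solves the Bellman optimality equation. So $X\theta^*=Q^*$, and Lemma 2.2 gives the convergence.

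(c) An orthogonal change of feature coordinates conjugates (1) and fixes the origin. Diagonalizing $X^\top X$ therefore makes the columns orthogonal.

For non-negativity, build the model with $h-1$ features and append a constant feature $L$ with parameter $\vartheta$. Since $\sum d\,x=0$, the O.D.E. for the old coordinates $\theta$ is unchanged. The new coordinate obeys

$$\dot\vartheta=-\big((1-\gamma)L^2+\eta\big)\vartheta+f(\theta)$$

with $f$ Lipschitz. So $\mathcal U$ is unchanged, and (a) and (b) hold with the set $\mathcal C\times[-M,M]$ for large $M$. For large $L$, all features lie in a narrow cone around the last axis. An orthogonal map takes this cone into the positive orthant. ∎
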